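\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the comparison of equilibrium probabilities: information gain, continuous channels and the fluctuations of entropy production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A local transformation which commutes with time reversal cannot increase entropy production. We find all the restrictions of this kind for equilibrium probabilities of Lipschitz potentials over compact alphabets, when the transformations are the weakly continuous probability kernels commuting with the shift. One equilibrium probability can be sent exactly to another by such a kernel, commuting also with time reversal, if and only if their Gallavotti-Cohen functions are ordered on $[0,1]$. No interval of these inequalities in $[0,1/2]$ can be omitted. This follows from a stationary version of Blackwell's comparison theorem: a compact family of Lipschitz equilibrium probabilities, with a common a priori probability, can be sent to another such family by a single kernel if and only if the pressures of the convex combinations of their normalized potentials are ordered. Neither strict inequalities nor genericity are assumed. In general the kernel cannot have bounded range.
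\end{abstract}

\section{Introduction}

The aim of this paper is to decide when an irreversible process can be produced from another one by a device which acts locally and does not know the direction of time. We answer this question in the thermodynamic formalism over a compact alphabet (TFCA model), where Lopes and Mengue \cite{LM} studied the specific information gain and the entropy production. The first part of the paper proves a general comparison theorem for families of equilibrium probabilities. The second part applies it to a probability and its time reversal.

Let us begin with the corresponding question in Statistics. Let $p_1,...,p_r$ and $q_1,...,q_r$ be positive probability vectors on two finite sets $M$ and $M'$. Following Blackwell \cite{Bl}, the first family is more informative than the second if a single stochastic matrix sends each $p_i$ to $q_i$. In this case H\"older's inequality gives
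\begin{equation}\label{hell}
\sum_{a\in M}\prod_{i}p_i(a)^{t_i}\leq \sum_{b\in M'}\prod_{i}q_i(b)^{t_i}\quad\text{for every probability vector } t.
\end{equation}
The two sides are the \textbf{Hellinger transforms} of the families. It is classical that \eqref{hell} does not imply the existence of the matrix (see \cite{To}). We will see that \eqref{hell} becomes necessary and sufficient when the matrix is replaced by a continuous stationary channel acting on the whole sequence of observations. The same holds for processes with memory, with the pressure in the role of the logarithm of the Hellinger transform.

We recall the TFCA model of \cite{LMMS}. Let $M$ be a compact metric space and $\nu$ an {\it a priori} probability with support $M$. Consider $\Omega=M^{\mathbb N}$, with the metric $\sum_j 2^{-j}d(x_j,z_j)$, and $\hat\Omega=M^{\mathbb Z}$. Both shifts are denoted by $\sigma$, and an invariant probability on $\Omega$ is identified with its invariant extension to $\hat\Omega$. A Lipschitz potential $A:\Omega\to\mathbb R$ has the Ruelle operator
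\[\mathcal L_Af(x)=\int e^{A(ax)}f(ax)\,d\nu(a),\]
and it is \textbf{normalized} if $\mathcal L_A1=1$. The entropy of an invariant probability $\eta$ and the pressure of $A$ are
\[h^\nu(\eta)=-\sup_{B\ \text{normalized}}\int B\,d\eta,\qquad P(A)=\sup_{\eta}\Big[\int A\,d\eta+h^\nu(\eta)\Big].\]
The number $e^{P(A)}$ is the main eigenvalue of $\mathcal L_A$. The last supremum is attained at a unique probability $\mu_A$, the \textbf{equilibrium probability} (see \cite{LMMS} and \cite{ACR}). When $A$ is normalized, the \textbf{specific information gain} of \cite{LM} is
\begin{equation}\label{gain}
h(\eta,\mu_A)=-\int A\,d\eta-h^\nu(\eta)=\sup_{B\ \text{normalized}}\int (B-A)\,d\eta .
\end{equation}
Objects attached to a second alphabet $(M',\nu')$ will carry a prime.

\begin{definition}
A \textbf{continuous stationary channel}, or simply a \textbf{channel}, is a weak* continuous map $x\mapsto K(x)$ from $\hat\Omega$ to the probabilities on $\hat\Omega'$ such that $K(\sigma x)=\sigma_*K(x)$. It sends a probability $\mu$ to $K\mu=\int K(x)\,d\mu(x)$.
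\end{definition}

Continuity expresses locality: the mean of a continuous observable of the output is determined, to any given precision, by the input in a finite window. Continuous factor maps, independent noise added to each symbol and probabilistic cellular automata give examples, and a composition of channels is a channel. Some condition of this kind is needed. Distinct equilibrium probabilities are mutually singular, so a kernel which is only measurable can recognize its input and then produce any output.

\begin{definition}
Let $T$ be a compact metric space, for instance a finite set. An \textbf{equilibrium family} $(\mu_i)_{i\in T}$ is given by $\mu_i=\mu_{A_i}$, where the $A_i$ are normalized for the same a priori probability, have bounded Lipschitz constants, and depend continuously on $i$ in the uniform norm.
\end{definition}

Let $\Delta$ be the set of probabilities on $T$, in which we identify $i$ with $\delta_i$. For $t\in\Delta$ we write
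\[A_t=\int A_i\,dt(i),\qquad P(t)=P(A_t).\]
For Bernoulli probabilities, $e^{P(t)}$ is the Hellinger transform. Our main result is the following.

\begin{theorem}\label{main}
Let $(\mu_i)_{i\in T}$ and $(\mu'_i)_{i\in T}$ be equilibrium families over compact alphabets $M$ and $M'$. The following statements are equivalent.

1) There is a channel $K$ such that $K\mu_i=\mu'_i$ for every $i\in T$.

2) For each invariant probability $\eta$ on $\hat\Omega$ there is an invariant probability $\eta'$ on $\hat\Omega'$ such that $h(\eta',\mu_i')\leq h(\eta,\mu_i)$ for every $i\in T$.

3) $P(t)\leq P'(t)$ for every $t\in\Delta$.
\end{theorem}

Now consider the time reversal $(\Theta x)_j=x_{1-j}$. If $\mu=\mu_A$, then $\mu^-:=\Theta_*\mu$ is the equilibrium probability of the dual potential $A^-$, which is obtained from an involution kernel. The \textbf{entropy production} is
\[e_p(\mu)=h(\mu,\mu^-)=\int (A-A^-)\,d\mu\]
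(see \cite{LM}). Its fluctuations are described by the \textbf{Gallavotti-Cohen function}
\begin{equation}\label{GC}
e_\mu(\alpha)=P\big((1-\alpha)A+\alpha A^-\big)-P(A).
\end{equation}
This function is convex, vanishes at $0$ and $1$, has derivative $-e_p(\mu)$ at $0$, and satisfies $e_\mu(\alpha)=e_\mu(1-\alpha)$ (see \cite{GC}, \cite{LS} and \cite{Ma}). We call a channel \textbf{time-symmetric} if $K(\Theta x)=\Theta_*K(x)$. We write $\mu\succeq\mu'$ if some time-symmetric channel sends $\mu$ to $\mu'$.

\begin{theorem}\label{arrow}
Let $\mu$ and $\mu'$ be equilibrium probabilities of Lipschitz potentials over compact alphabets. Then
\[\mu\succeq\mu'\quad\Longleftrightarrow\quad e_\mu(\alpha)\leq e_{\mu'}(\alpha)\ \text{ for every }\alpha\in[0,1].\]
In particular, each one can be sent to the other if and only if $e_\mu=e_{\mu'}$ on $[0,1]$.
\end{theorem}

The familiar inequality $e_p(\mu)\geq e_p(\mu')$ is the first order part of this condition at $\alpha=0$. Theorem \ref{arrow} shows that every quantity which is monotone under time-symmetric channels is a function of $e_\mu$. In section \ref{secEP} we also show that no interval of values of $\alpha$ in $[0,1/2]$ can be discarded, even for Markov measures. We obtain no modulus of continuity for the channel, and Example \ref{range} shows that bounded range cannot be required.

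The closest earlier results that we know concern independent observations. Mu, Pomatto, Strack and Tamuz \cite{MPST} considered $r=2$. They proved that, for generic bounded experiments, $n$ samples of one are more informative than $n$ samples of the other, for all large $n$, exactly when the R\'enyi divergences of all orders are strictly ordered. Farooq, Fritz, Haapasalo and Tomamichel \cite{FFHT} gave sufficient and almost necessary conditions for finite $r$. A related family of second laws appears in \cite{BHNOW}. Theorem \ref{main} uses a different class of transformations. It allows infinite memory, infinite families and all cases of equality, and the R\'enyi orders larger than one impose no restriction. To our knowledge it is new even for Bernoulli probabilities.

The decrease of entropy production under coarse graining is widely used in Physics (see the review \cite{Se}). The meaning of $e_\mu$ on $[0,1]$ for testing the direction of time is discussed in \cite{JOPS}. In \cite{LO} the dual of the Ruelle operator is regarded as a channel and data processing is studied for it. Section \ref{secgain}, which proves the easy implications of Theorem \ref{main}, is in the spirit of these data processing inequalities.

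Our contribution is the implication $3)\Rightarrow1)$, proved in sections \ref{secblock} and \ref{secconstr}. Approximate solutions always exist when $T$ is finite and the $\mu_i$ are distinct, because a long window identifies the input with small error. But the set of channels is not compact, and such approximations lose continuity in the limit. We therefore keep track of one problem for each $t\in\Delta$, and not only for $t\in T$, and show that their solutions can be brought closer and closer to each other, uniformly in the input. The scheme of successive improvements follows Ornstein \cite{Or}. Completing a dominated law by a residual one is an idea used for Bernoulli factories in \cite{KO}. We also use the method of types (see \cite{CT}) and a separation argument of the kind used for Walras' law in \cite{Ga}.

\section{Specific information gain and channels}\label{secgain}

For a continuous function $f$ on $\hat\Omega'$ we write $Kf(x)=\int f\,dK(x)$, which is a continuous function on $\hat\Omega$. Birkhoff sums are denoted by $S_n$.

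\begin{proposition}\label{dp}
Let $\mu$ and $\mu'$ be equilibrium probabilities and let $K$ be a channel with $K\mu=\mu'$. Then $h(K\eta,\mu')\leq h(\eta,\mu)$ for every invariant $\eta$.
\end{proposition}

\begin{proof}
Let $A$ and $A'$ be the normalized potentials of $\mu$ and $\mu'$. Take a normalized $B'$ on $\Omega'$ and put $f=B'-A'$. Since $K(S_nf)=S_n(Kf)$, Jensen's inequality gives
\[\int e^{S_n(Kf)}\,d\mu\leq\int e^{S_nf}\,d\mu'=\int\mathcal L_{B'}^n1\,d\mu'=1.\]
Given $\epsilon>0$, there are an integer $j$ and a Lipschitz function $\varphi$ on $\Omega$ with $|(Kf)\circ\sigma^j-\varphi|\leq\epsilon$. Then
\[\int\mathcal L^n_{A+\varphi}1\,d\mu=\int e^{S_n\varphi}\,d\mu\leq e^{n\epsilon},\]
so $P(A+\varphi)\leq\epsilon$. By the definition of pressure, $\int\varphi\,d\eta\leq h(\eta,\mu)+\epsilon$. Therefore
\[\int(B'-A')\,d(K\eta)=\int Kf\,d\eta\leq h(\eta,\mu)+2\epsilon .\]
The claim follows from \eqref{gain}.
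\end{proof}

This proves $1)\Rightarrow2)$ in Theorem \ref{main}, with $\eta'=K\eta$. The implication $2)\Rightarrow3)$ follows from the identity
\[P(t)=\sup_\eta\Big[\int A_t\,d\eta+h^\nu(\eta)\Big]=-\inf_\eta\int h(\eta,\mu_i)\,dt(i)\]
and the same identity for $P'(t)$.

\section{Block channels}\label{secblock}

In this section and the next one we assume statement 3), that is,
\[g(t):=P'(t)-P(t)\geq0\quad\text{for every }t\in\Delta .\]
The space $\Delta$ is compact, $P$ and $P'$ are continuous and convex on it, and $g(i)=0$ for $i\in T$. Let $\mu_t$ and $\mu'_t$ be the equilibrium probabilities of $A_t$ and $A'_t$. We denote by $p_t^n$ and $q_t^n$ the laws of $n$ consecutive coordinates under $\mu_t$ and $\mu_t'$, respectively.

The next two lemmas are of a standard nature. Their proofs are in the appendix (section \ref{app}).

\begin{lemma}\label{est}
There is a constant $C>0$ such that the following holds for all $t\in\Delta$ and $m,n\geq1$, and likewise for the second family.

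a) The law $p_t^n$ has a positive density $f_{t,n}(x)$ with respect to $\nu^{\otimes n}$, jointly continuous in $(t,x)$, and
\[\Big|\log f_{t,n}-\int\log f_{i,n}\,dt(i)+nP(t)\Big|\leq C.\]

b) $e^{-Cm}(p_t^n)^{\otimes m}\leq p_t^{mn}\leq e^{Cm}(p_t^n)^{\otimes m}$.

c) For each $\omega>0$ there is $\ell=\ell(\omega)$, independent of $t$, such that
\[e^{-\omega}\mu_t(U)\mu_t(V)\leq\mu_t(U\cap V)\leq e^{\omega}\mu_t(U)\mu_t(V)\]
whenever the events $U$ and $V$ depend on two finite intervals of coordinates separated by at least $\ell$ sites.
\end{lemma}

\begin{lemma}\label{cantor}
It is enough to prove $3)\Rightarrow1)$ when $M$ is totally disconnected.
\end{lemma}

From now on $M$ is totally disconnected, while $M'$ remains arbitrary. A partition of $M$ will mean a finite partition into nonempty sets which are both open and closed. Its atoms have positive $\nu$-measure.

\begin{definition}
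A \textbf{block channel} of length $n$ and resolution $\mathcal P$ is a map $Q$ from $M^n$ to the probabilities on $(M')^n$ which is constant on each atom of the product partition $\mathcal P^n$.
\end{definition}

For $x\in\hat\Omega$ we write $Q(x)=Q(x_1,...,x_n)$, regarded as a law for the coordinates in $[1,n]$. Let $\|\rho-\tilde\rho\|=\sup_U|\rho(U)-\tilde\rho(U)|$, and let $\|\rho-\tilde\rho\|_I$ be the same distance between the marginals on an interval $I\subset\mathbb Z$. For two channels we put
\[d_w(K,\tilde K)=\sup\big\{\|K(x)-\tilde K(x)\|_I\ :\ x\in\hat\Omega,\ |I|=w\big\}.\]
This quantity is nondecreasing in $w$.

Fix $\omega>0$ and an integer $\ell=\ell(\omega)$ which works for both families. A block channel $G$ of length $N$ defines a channel $\overline G$, its \textbf{periodic extension}, as follows. Cut $\mathbb Z$ periodically into blocks of length $N$ separated by gaps of length $\ell$, choosing the phase uniformly among the $N+\ell$ possibilities. Apply $G$ independently on each block, and write a fixed symbol in the gaps. The output law on a finite interval is a locally constant function of $x$, and the uniform phase makes $\overline G$ stationary.

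The next lemma turns an approximate domination on one block into an exact domination on intervals of any length.

\begin{lemma}\label{concat}
Let $t\in\Delta$ and let $G$ be a block channel of length $N$ such that $Gp_t^N\leq e^{\omega+Ng(t)}q_t^N$. For every $n$ there is a block channel $Q$ of length $n$, with the same resolution as $G$, such that $Qp_t^n\leq e^{ng(t)}q_t^n$ and
\[\|Q(x)-\overline G(x)\|_I\leq3\omega+\frac{\ell+|I|}{N}\]
for all $x\in\hat\Omega$ and all intervals $I\subset[N+1,n-N]$.
\end{lemma}

\begin{proof}
Fix the phase and let $J_1,...,J_m$ be the blocks contained in $[1,n]$, from left to right. Let $\xi_b$ be the atom of $\mathcal P^N$ containing $x_{J_b}$. We draw the output words $y_1,...,y_m$ on these blocks successively.

Let $p_{(b)}$ be the law of $x_{J_b}$ under $\mu_t$ given $\xi_1,...,\xi_{b-1}$. Let $q_{(b)}$ be the law of the word on $J_b$ under $\mu'_t$ given the words $y_1,...,y_{b-1}$, defined through the continuous densities. By Lemma \ref{est} c), $p_{(b)}\leq e^\omega p_t^N$ and $q_t^N\leq e^\omega q_{(b)}$. Hence
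\[\rho_b:=e^{Ng(t)}q_{(b)}-e^{-3\omega}Gp_{(b)}\]
is a positive measure. As $g(t)\geq0$, its mass $|\rho_b|$ is at least $1-e^{-3\omega}$. We draw $y_b$ from the probability
\begin{equation}\label{draw}
e^{-3\omega}G(x_{J_b})+(1-e^{-3\omega})\,\rho_b/|\rho_b| .
\end{equation}
The remaining coordinates in $[1,n]$ are then drawn from their conditional law under $\mu'_t$ given $y_1,...,y_m$.

Suppose that the input has law $\mu_t$. The words $y_1,...,y_{b-1}$ depend on the input only through $\xi_1,...,\xi_{b-1}$. So, given all these variables, $x_{J_b}$ has law $p_{(b)}$, and the law of $y_b$ is at most
\[e^{-3\omega}Gp_{(b)}+\rho_b=e^{Ng(t)}q_{(b)}.\]
The right side does not depend on $\xi_1,...,\xi_{b-1}$. Multiplying over $b$, the law of the whole output is at most $e^{mNg(t)}q_t^n\leq e^{ng(t)}q_t^n$.

Let $Q$ be the average of these kernels over the phase. By \eqref{draw}, for each fixed $x$ the law of $y_b$ is within $3\omega$ of $G(x_{J_b})$. An interval $I\subset[N+1,n-N]$ is contained in some $J_b$, except for a fraction at most $(\ell+|I|)/N$ of the phases. This gives the second claim.
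\end{proof}

\section{Construction of the channel in the TFCA model}\label{secconstr}

\begin{definition}\label{adm}
A channel $K$ is \textbf{$(w,\epsilon)$-admissible} if there is $R\geq0$ with the following property. For every $t\in\Delta$ and every $n$ there is a block channel $Q$ of length $n$ such that
\[Qp_t^n\leq e^{ng(t)}q_t^n\qquad\text{and}\qquad\|Q(x)-K(x)\|_I\leq\epsilon\]
for all $x\in\hat\Omega$ and all intervals $I\subset[R+1,n-R]$ of length $w$.
\end{definition}

The block channel $Q$ is allowed to depend on $t$. Admissibility says that this dependence is hardly visible in windows of length $w$.

\begin{proposition}\label{improve}
Let $K$ be $(w,\epsilon)$-admissible, $\tilde w\geq w$ and $0<\tilde\epsilon\leq1$. There is a $(\tilde w,\tilde\epsilon)$-admissible channel $\tilde K$ such that $d_w(\tilde K,K)\leq\epsilon+\tilde\epsilon$.
\end{proposition}

We first show that this finishes the proof of Theorem \ref{main}.

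\begin{proof}[Proof of $3)\Rightarrow1)$]
Every channel is $(1,1)$-admissible, since $g\geq0$ allows the constant block channel $Q(x)=q_t^n$. By Proposition \ref{improve} there are $(j,2^{1-j})$-admissible channels $K^{(j)}$ with
\[d_j(K^{(j+1)},K^{(j)})\leq2^{2-j}.\]
For each finite interval $I$, the marginals of $K^{(j)}(x)$ on $I$ converge in total variation, uniformly in $x$. The limits are consistent and define a probability $K(x)$ on $\hat\Omega'$. Continuity and stationarity pass to the limit, so $K$ is a channel.

Take $t=i\in T$ and $n=2R+j$ in Definition \ref{adm} for $K^{(j)}$. As $g(i)=0$, we have $Qp_i^n\leq q_i^n$. Both sides are probabilities, so they are equal. Integrating the second inequality of the definition with respect to $\mu_i$, and using invariance, we get
\[\|K^{(j)}\mu_i-\mu'_i\|_I\leq2^{1-j}\quad\text{whenever }|I|\leq j.\]
Hence $K\mu_i=\mu_i'$.
\end{proof}

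We prove Proposition \ref{improve} through three lemmas, which use three block lengths $k<n<N$. Fix $K$, $R$, $w$, $\epsilon$, $\tilde w$ and $\tilde\epsilon$, and put
\[\omega=\tilde\epsilon/17,\qquad\ell=\ell(\omega).\]
All periodic extensions below have gaps of length $\ell$. For $s,t\in\Delta$ and $r=(s+t)/2$ we define $\Lambda(s,t)=\frac12(P'(s)+P'(t))-P(r)$. It can be written in two ways:
\begin{equation}\label{Lambda}
\begin{split}
\Lambda(s,t)&=\Big[\frac{P'(s)+P'(t)}2-P'(r)\Big]+g(r)\\
&=\Big[\frac{P(s)+P(t)}2-P(r)\Big]+\frac{g(s)+g(t)}2 .
\end{split}
\end{equation}
All four terms are nonnegative. If the last bracket vanishes, then $\mu_r$ attains the pressure of both $A_s$ and $A_t$, so $\mu_s=\mu_t$ by uniqueness. The same applies to the first bracket. Thus
\begin{equation}\label{zero}
\Lambda(s,t)=0\quad\Longrightarrow\quad\mu_s=\mu_t,\quad\mu'_s=\mu'_t,\quad g(s)=g(t)=0 .
\end{equation}

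The first lemma makes the block channels of Definition \ref{adm} depend continuously on $t$.

\begin{lemma}\label{first}
There are an integer $k$, a number $\gamma>0$, a partition $\mathcal P$ and channels $\overline E_t$, $t\in\Delta$, such that:

a) $d_w(\overline E_t,K)\leq\epsilon+\omega$ for every $t$;

b) $d_{\tilde w}(\overline E_s,\overline E_t)\leq2\omega$ whenever $\Lambda(s,t)\leq2\gamma$;

c) for every $t$ and $n$ there is a block channel $F_t^n$ of length $n$ and resolution $\mathcal P$ with
\[F_t^np_t^n\leq e^{ng(t)}q_t^n\qquad\text{and}\qquad\|F_t^n(x)-\overline E_t(x)\|_I\leq4\omega\]
for all $x$ and all intervals $I\subset[k+1,n-k]$ with $|I|\leq\tilde w$.
\end{lemma}

\begin{proof}
Choose $k$ with $(2R+\ell+\tilde w)/k\leq\omega$. Consider the map
\[z(t)=\big(\log f_{t,k},\ \log f'_{t,k},\ kg(t)\big)\in C(M^k)\times C((M')^k)\times\mathbb R,\]
where we use the maximum of the uniform norms. It is continuous by Lemma \ref{est} a). Cover the compact set $z(\Delta)$ by finitely many open balls of radius $\omega/3$ with centers $z(t_j)$, and take a subordinate continuous partition of unity $(\chi_j)$. Let $Q_j$ be given by Definition \ref{adm} for $t_j$ and the length $k$. Let $\mathcal P$ be a common refinement of their resolutions, and put
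\[E_t=\sum_j\chi_j(z(t))\,Q_j .\]
If $\chi_j(z(t))>0$, then
\[Q_jp_t^k\leq e^{\omega/3}Q_jp_{t_j}^k\leq e^{\omega/3+kg(t_j)}q_{t_j}^k\leq e^{\omega+kg(t)}q_t^k .\]
So $E_t$ satisfies the hypothesis of Lemma \ref{concat}, which gives c) for its periodic extension $\overline E_t$.

Except for a fraction at most $\omega$ of the phases, a window of length at most $\tilde w$ lies in a block and avoids the first and the last $R$ sites of that block. Together with the bound of Definition \ref{adm} for each $Q_j$, this gives a). It also gives
\[d_{\tilde w}(\overline E_s,\overline E_t)\leq\omega+\sum_j|\chi_j(z(s))-\chi_j(z(t))| .\]
The last sum is continuous on $\Delta\times\Delta$, and by \eqref{zero} it vanishes where $\Lambda$ vanishes. By compactness it is at most $\omega$ on $\{\Lambda\leq2\gamma\}$, for some $\gamma>0$.
\end{proof}

Put $c=C+2$ and fix $n$ so large that
\begin{equation}\label{nlarge}
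(2k+\ell+\tilde w)/n\leq\omega\qquad\text{and}\qquad\omega^2\gamma n\geq14c .
\end{equation}
Refine $\mathcal P$ so that each $\log f_{t,n}$ varies by at most $1$ on every atom of $\mathcal P^n$. Let $X$ be the finite set of these atoms, let $p_t$ be the law induced by $p_t^n$ on $X$, and write $q_t=q_t^n$. Block channels of length $n$ and resolution $\mathcal P$ are now kernels defined on $X$.

For a probability $\pi$ on $X$ and a probability $\zeta$ on $(M')^n$ with bounded density, we define
\[u_t(\pi)=D_{KL}(\pi\,|\,p_t)+ng(t)\geq0,\qquad v_t(\zeta)=D_{KL}(\zeta\,|\,q_t),\]
where $D_{KL}$ is the Kullback-Leibler divergence. Both are continuous in $t$. By Lemma \ref{est} a) and the choice of $\mathcal P$,
\begin{equation}\label{affine}
\Big|u_t-\int u_i\,dt(i)-nP'(t)\Big|\leq c,\qquad\Big|v_t-\int v_i\,dt(i)-nP'(t)\Big|\leq c .
\end{equation}
In particular $v_t-u_t$ is affine in $t$ up to an error $2c$. From \eqref{affine}, the first line of \eqref{Lambda} and $u_r\geq ng(r)$ we also get
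\[\tfrac12(u_s+u_t)\geq n\Lambda(s,t)-2c .\]
As $2c\leq\gamma n$, Lemma \ref{first} b) gives
\begin{equation}\label{near}
u_s(\pi)<\gamma n\ \text{ and }\ u_t(\pi)<\gamma n\quad\Longrightarrow\quad d_{\tilde w}(\overline E_s,\overline E_t)\leq2\omega .
\end{equation}

The second lemma chooses, for each input statistics $\pi$, one block channel which serves all $t$ at once.

\begin{lemma}\label{second}
There is $L\geq1$ with the following property. For each probability $\pi$ on $X$ there is a block channel $H^\pi$ of length $n$ and resolution $\mathcal P$, with $H^\pi(x)\leq Lq_t$ for all $x$ and $t$, such that
\begin{equation}\label{old}
\|H^\pi(x)-K(x)\|_I\leq\epsilon+6\omega
\end{equation}
for all $x$ and all $I\subset[k+1,n-k]$ of length $w$. Moreover, for each $t\in\Delta$ at least one of the following holds:

(I) $\|H^\pi(x)-\overline E_t(x)\|_I\leq8\omega$ for all $x$ and all $I\subset[k+1,n-k]$ of length $\tilde w$;

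(II) the block channel $H_t^\pi=(1-\omega)H^\pi+\omega q_t$ satisfies
\[v_t(H^\pi_t\pi)\leq u_t(\pi)-2c .\]
\end{lemma}

\begin{proof}
Fix $\pi$ and abbreviate $u_t=u_t(\pi)$. For $s\in\Delta$ let
\[H_s=(1-\omega)F_s^n+\omega q_s .\]
Since $F_s^np_s\leq e^{ng(s)}q_s$, the data processing inequality gives
\[v_s(F^n_s\pi)\leq D_{KL}(F_s^n\pi\,|\,F_s^np_s)+ng(s)\leq u_s .\]
By convexity of $D_{KL}$ we get $v_s(H_s\pi)\leq(1-\omega)u_s$. Consider the continuous functions on $T$
\[\phi_s(i)=v_i(H_s\pi)-u_i+\omega u_s .\]
By \eqref{affine}, $\int\phi_s(i)\,ds(i)\leq2c$ for every $s\in\Delta$.

We claim that some finite convex combination $\sum_sa_s\phi_s$ is smaller than $3c$ everywhere on $T$. Otherwise the convex hull of the $\phi_s$ is disjoint from the open convex set $\{\phi\in C(T):\max\phi<3c\}$, and the Hahn-Banach theorem separates them. The separating functional is bounded above on the open set, so it is positive, and we can normalize it to be a probability $t\in\Delta$. Then $\int\phi_s\,dt\geq3c$ for every $s$, which is false for $s=t$. This proves the claim.

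Define $H^\pi=\sum_sa_sH_s$ and $\bar u=\sum_sa_su_s$. For $\xi\in X$ we have $F_s^n(\xi)\leq e^{ng(s)}q_s/p_s(\xi)$. The numbers $p_s(\xi)$ are bounded below and the densities $dq_s/dq_t$ are bounded above, uniformly in $s$ and $t$. This gives a constant $L$ which does not depend on $\pi$. On the intervals considered, $H_s$ is within $5\omega$ of $\overline E_s$, so \eqref{old} follows from Lemma \ref{first} a).

By convexity, $v_i(H^\pi\pi)-u_i\leq3c-\omega\bar u$ for all $i\in T$. By \eqref{affine},
\[v_t(H^\pi\pi)\leq u_t-\omega\bar u+5c\qquad\text{for all }t\in\Delta .\]
Using convexity again, and $\omega\leq1/2$, we obtain
\[v_t(H_t^\pi\pi)\leq(1-\omega)v_t(H^\pi\pi)\leq u_t-\omega u_t-\frac\omega2\,\bar u+5c .\]
If $u_t\geq\gamma n$ or $\bar u\geq\omega\gamma n$, then \eqref{nlarge} shows that the right side is at most $u_t-2c$, which is (II).

Suppose now that $u_t<\gamma n$ and $\bar u<\omega\gamma n$. The indices $s$ with $u_s\geq\gamma n$ have total weight at most $\omega$. For each of the other indices, \eqref{near} shows that $H_s$ is within $5\omega+2\omega$ of $\overline E_t$ on the intervals considered. This gives (I).
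\end{proof}

In the third lemma the input itself chooses $\pi$.

\begin{lemma}\label{third}
There are $N\geq n$ and block channels $G$ and $G_t$, $t\in\Delta$, of length $N$, such that for every $t$
\[d_w(\overline G,K)\leq\epsilon+7\omega,\qquad d_{\tilde w}(\overline G_t,\overline G)\leq13\omega,\qquad G_tp_t^N\leq e^{\omega+Ng(t)}q_t^N .\]
\end{lemma}

\begin{proof}
Let $N=mn$, with $m$ large. Cutting $x\in M^N$ into $m$ pieces of length $n$ gives a word $\xi=(\xi_1,...,\xi_m)\in X^m$. Let $\pi=\frac1m\sum_b\delta_{\xi_b}$ be its type, and define
\[G(x)=H^\pi(\xi_1)\otimes\cdots\otimes H^\pi(\xi_m).\]

Fix $t$. If (I) holds for $(\pi,t)$, we put $G_t(x)=F_t^N(x)$. Otherwise (II) holds. In that case let $\zeta=H_t^\pi\pi$ and
\[\Gamma=\Big\{(y_1,...,y_m)\in((M')^n)^m:\ \sum_b\log\frac{d\zeta}{dq_t}(y_b)\leq m\,(v_t(\zeta)+1)\Big\}.\]
We define $G_t(x)$ as the product $\bigotimes_bH_t^\pi(\xi_b)$ conditioned on $\Gamma$. Under this product the terms of the sum are independent and take values in $[\log\omega,\log L]$. The sum has mean exactly $m\,v_t(\zeta)$, because $\xi$ has type $\pi$. By Chebyshev's inequality, $\Gamma$ has probability at least $1-\omega$ once $m$ is large, uniformly in $x$ and $t$.

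We now bound $G_tp_t^N$. All the inputs in case (I) together contribute at most
\[F_t^Np_t^N\leq e^{Ng(t)}q_t^N .\]
Consider one type $\pi$ for which (I) fails. Every word $\xi$ of this type satisfies
\[p_t^{\otimes m}(\xi)=e^{-mD_{KL}(\pi|p_t)}\,\pi^{\otimes m}(\xi).\]
We use Lemma \ref{est} b) for both families, then the definition of $\Gamma$, and finally (II). The contribution of this type is at most
\begin{align*}
2e^{m(C-D_{KL}(\pi|p_t))}\,1_\Gamma\,\zeta^{\otimes m}
&\leq2e^{m(2C+1+v_t(\zeta)-D_{KL}(\pi|p_t))}\,q_t^N\\
&\leq2e^{Ng(t)-3m}\,q_t^N .
\end{align*}
There are at most $(m+1)^{|X|}$ types. Taking $m$ such that $2(m+1)^{|X|}e^{-3m}\leq\omega$, we get the third inequality of the lemma.

Call a window central if it lies in $bn+[k+1,n-k]$ for some $0\leq b<m$. Let $I$ be a central window of length $\tilde w$. In case (I), the laws $G(x)$ and $G_t(x)$ are within $8\omega$ and $4\omega$ of $\overline E_t(x)$ on $I$, so they are within $12\omega$ of each other. In the other case they are within $2\omega$ on $I$, since the conditioning and the replacement of $H^\pi$ by $H_t^\pi$ each cost at most $\omega$. On a central window of length $w$, \eqref{old} shows that $G(x)$ is within $\epsilon+6\omega$ of $K(x)$.

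In the periodic extension, \eqref{nlarge} shows that a given window of length at most $\tilde w$ is central in some block, except for a fraction at most $\omega$ of the phases. The first two inequalities follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{improve}]
Take $\tilde K=\overline G$, so that $d_w(\tilde K,K)\leq\epsilon+\tilde\epsilon$. For each $t$, Lemma \ref{concat} applied to $G_t$ gives block channels of every length which satisfy the domination in Definition \ref{adm}. On windows of length $\tilde w$ which avoid the first and the last $N$ sites, they are within $4\omega$ of $\overline G_t$. Hence they are within $17\omega=\tilde\epsilon$ of $\tilde K$, and $\tilde K$ is $(\tilde w,\tilde\epsilon)$-admissible, with $N$ in the place of $R$.
\end{proof}

\section{The involution kernel and the fluctuations of entropy production}\label{secEP}

We return to arbitrary compact alphabets. Let $A$ be a Lipschitz potential, regarded as a function on $\hat\Omega$. There is a Lipschitz function $W$ on $\hat\Omega$, called an \textbf{involution kernel}, such that
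\[A\circ\sigma^{-1}+W\circ\sigma^{-1}-W\]
depends only on the coordinates $x_j$ with $j\leq0$ (see \cite{BLT} and \cite{LMMS}). Its composition with $\Theta$ is the dual potential $A^-$ on $\Omega$. We use two facts from section 6 of \cite{LM}: $P(A^-)=P(A)$ and $\Theta_*\mu_A=\mu_{A^-}$.

Normalizing $A$ and $A^-$ adds to each of them a coboundary and the constant $-P(A)$. So $(\mu_0,\mu_1)=(\mu,\mu^-)$ is an equilibrium family, and \eqref{GC} says that
\begin{equation}\label{eP}
e_\mu(\alpha)=P(t)\qquad\text{for }t=(1-\alpha,\alpha),\quad0\leq\alpha\leq1 .
\end{equation}
By Lemma \ref{est} a),
\[e_\mu(\alpha)=\lim_{n\to\infty}\frac1n\log\int\Big(\frac{dp_1^n}{dp_0^n}\Big)^{\alpha}dp_0^n .\]
Thus, on $[0,1]$, the function $e_\mu$ depends only on $\mu$ and not on $\nu$, $A$ or $W$. The formula also shows that $e_\mu$ is additive under products. Since reversing words exchanges $p_0^n$ and $p_1^n$, it gives the symmetry $e_\mu(\alpha)=e_\mu(1-\alpha)$.

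\begin{proof}[Proof of Theorem \ref{arrow}]
A time-symmetric channel which sends $\mu$ to $\mu'$ also sends $\mu^-$ to $(\mu')^-$. So $e_\mu\leq e_{\mu'}$ on $[0,1]$, by \eqref{eP} and Theorem \ref{main}.

Conversely, if this inequality holds, Theorem \ref{main} gives a channel $K$ with $K\mu=\mu'$ and $K\mu^-=(\mu')^-$. Since $\Theta\sigma=\sigma^{-1}\Theta$, the formula $K^-(x)=\Theta_*K(\Theta x)$ defines another channel, and
\[K^-\mu=\Theta_*(K\mu^-)=\mu'.\]
The channel $\frac12(K+K^-)$ is time-symmetric and sends $\mu$ to $\mu'$.
\end{proof}

By additivity we obtain the exact rate of exchange between two processes. We denote by $\mu^a$ the product of $a$ independent copies of $\mu$, over the alphabet $M^a$.

\begin{corollary}
Let $\mu,\mu',\kappa$ be equilibrium probabilities and let $a,b\geq1$ be integers. Then
\[\mu^a\succeq(\mu')^b\quad\Longleftrightarrow\quad\mu^a\times\kappa\succeq(\mu')^b\times\kappa\quad\Longleftrightarrow\quad a\,e_\mu\leq b\,e_{\mu'}\ \text{ on }[0,1].\]
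In particular, if $\mu^a\times\kappa\succeq(\mu')^a\times\kappa$ for some $a$ and $\kappa$, then $\mu\succeq\mu'$.
\end{corollary}

\begin{corollary}\label{suff}
For $\mu\succeq\mu'$ it is necessary that $e_p(\mu')\leq e_p(\mu)$, and it is sufficient that $e_p(\mu')\leq-2e_\mu(1/2)$.
\end{corollary}

\begin{proof}
For the first claim we compare the derivatives at $0$. For the second one, convexity gives
\[e_\mu(\alpha)\leq2\alpha\,e_\mu(1/2)\leq-\alpha\,e_p(\mu')\leq e_{\mu'}(\alpha)\]
for $0\leq\alpha\leq1/2$. Symmetry gives the remaining values.
\end{proof}

We finish with examples given by Markov measures.

\begin{example}
Take $M=\mathbb Z/3\mathbb Z$, $\beta>0$ and $0<\lambda<1/\cosh(\beta/2)$. Let $\mu_{\lambda,\beta}$ be the stationary walk which makes the steps $\pm1$ with probabilities $\frac\lambda2e^{\pm\beta/2}$ and otherwise does not move. Its transition matrix $(p_{ab})$ is doubly stochastic, so the reversed walk has the transposed matrix. The rows of $(p_{ab}^{1-\alpha}p_{ba}^{\alpha})$ all have the same sum, which is therefore the main eigenvalue. We get
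\[e_{\mu_{\lambda,\beta}}(\alpha)=\log\big(1+\lambda\,\psi_\beta(\alpha)\big),\qquad e_p(\mu_{\lambda,\beta})=\lambda\beta\sinh(\beta/2),\]
where
\[\psi_\beta(\alpha)=\cosh\big(\beta(\alpha-\tfrac12)\big)-\cosh(\beta/2).\]

Let $\mu'$ be any equilibrium probability with $e_p(\mu')>0$. Then $e_{\mu'}(1/2)<0$, and we can fix $\epsilon>0$ with $\log(1-\epsilon)>e_{\mu'}(1/2)$. If $\lambda=\epsilon/\cosh(\beta/2)$, then $e_{\mu_{\lambda,\beta}}(1/2)\geq\log(1-\epsilon)$, so no time-symmetric channel sends $\mu_{\lambda,\beta}$ to $\mu'$. However, its entropy production $\epsilon\beta\tanh(\beta/2)$ tends to infinity with $\beta$.
\end{example}

\begin{example}\label{range}
Fix $\mu=\mu_{\lambda,\beta}$ and any $\beta'>\beta$. By Corollary \ref{suff}, we have $\mu\succeq\mu':=\mu_{\lambda',\beta'}$ when $\lambda'$ is small.

No time-symmetric channel doing this has bounded range. Indeed, suppose that there is $R$ such that, for all $n$, the output law on $[1,n]$ depends only on the input on $[1-R,n+R]$. On the latter coordinates $\mu\leq e^{\beta(n+2R)}\mu^-$. Hence $\mu'\leq e^{\beta(n+2R)}(\mu')^-$ on $[1,n]$. But for a word made of $n-1$ steps $+1$, the ratio of these two probabilities is $e^{\beta'(n-1)}$. This is a contradiction for large $n$.
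\end{example}

By symmetry, it is enough to check the condition of Theorem \ref{arrow} on $[0,1/2]$. The last result shows that no smaller closed subset of this interval is enough.

\begin{proposition}
For every nonempty open interval $U\subset(0,1/2)$ there are Markov measures $\mu$ and $\mu'$, with positive transition matrices on finite alphabets, such that $e_\mu\leq e_{\mu'}$ on $[0,1/2]\setminus U$, but $\mu\succeq\mu'$ is false.
\end{proposition}

\begin{proof}
Let $V$ be the space of $C^1$ functions on $[0,1]$ with $\psi(\alpha)=\psi(1-\alpha)$ and $\psi(0)=0$. The map $\beta\mapsto\psi_\beta\in V$ is analytic. Its nonzero Taylor coefficients at $0$ are multiples of the polynomials $(\alpha-\frac12)^{2j}-4^{-j}$, $j\geq1$. These polynomials span a dense subspace of $V$, so the functions $\psi_\beta$, $\beta>0$, do as well.

Let $O$ be the set of $\psi\in V$ which have negative derivative at $0$, are negative on $(0,1/2]\setminus U$, and are positive at some point of $U$. It is open and nonempty. Hence it contains a function
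\[\psi=\sum_j\lambda_j\psi_{\beta_j}-\sum_j\lambda'_j\psi_{\beta'_j},\]
with finite sums and positive coefficients. Both sums are nonempty, because $\psi$ takes both signs and each $\psi_\beta$ is negative on $(0,1)$.

For small $\epsilon>0$, let $\mu$ be the product of the walks $\mu_{\epsilon\lambda_j,\beta_j}$ and let $\mu'$ be the product of the walks $\mu_{\epsilon\lambda'_j,\beta'_j}$. As $\epsilon\to0$, the function $(e_\mu-e_{\mu'})/\epsilon$ converges to $\psi$ in $V$. So it belongs to $O$ for small $\epsilon$, and the claim follows from Theorem \ref{arrow}.
\end{proof}

\section{Appendix: Uniform estimates and the reduction of the alphabet}\label{app}

We use the Ruelle-Perron-Frobenius theorem of \cite{LMMS} in the following form. For a Lipschitz potential $A$, the functions $e^{-nP(A)}\mathcal L_A^n1$ converge uniformly to a positive eigenfunction $h_A$, and the eigenvalue $e^{P(A)}$ is simple. The potential
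\[\bar A=A+\log h_A-\log h_A\circ\sigma-P(A)\]
is normalized, and $\mu_A$ is the only probability fixed by $\mathcal L^*_{\bar A}$. For every continuous $u$, the functions $\mathcal L^n_{\bar A}u$ converge uniformly to $\int u\,d\mu_A$.

\begin{proof}[Proof of Lemma \ref{est}]
Let $L_0$ bound the Lipschitz constants of the $A_t$, and let $D$ be the diameter of $\Omega$. For every word $a\in M^n$, the function $z\mapsto S_nA_t(az)$ is $L_0$-Lipschitz. Hence so is $\log h_{A_t}$.

The map $t\mapsto A_t$ is continuous in the uniform norm. Rescale the eigenfunctions to have maximum $1$. The Arzel\`a-Ascoli theorem and the uniqueness statements above then show that $h_{A_t}$, $\bar A_t$ and $\mu_t$ depend continuously on $t$.

As $\mu_t$ is fixed by $\mathcal L^*_{\bar A_t}$, the law $p_t^n$ has the density
\begin{equation}\label{dens}
f_{t,n}(a)=\int e^{S_n\bar A_t(az)}\,d\mu_t(z).
\end{equation}
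It is positive and jointly continuous, and for every $x\in\Omega$
\[|\log f_{t,n}(x_1,...,x_n)-S_nA_t(x)+nP(t)|\leq2L_0D .\]
The sum $S_nA_t$ is affine in $t$ and additive along the orbit, and $P(i)=0$. This proves a) and b) for any $C>6L_0D$.

For c), we can suppose that $U$ has positive measure and depends on $x_1,...,x_n$, and that $V=\sigma^{-(n+\ell)}V_0$ with $V_0\subset\Omega$. Put $u=\mathcal L^n_{\bar A_t}1_U/\mu_t(U)$. Then
\[\mu_t(U\cap V)=\mu_t(U)\int_{V_0}\mathcal L^\ell_{\bar A_t}u\,d\mu_t .\]
The function $\log u$ is $3L_0$-Lipschitz and $\int u\,d\mu_t=1$. So $u$ belongs to a compact set $\mathcal U\subset C(\Omega)$ which does not depend on $t$, $n$ or $U$. The functions
\[(t,u)\mapsto\Big\|\mathcal L^\ell_{\bar A_t}u-\int u\,d\mu_t\Big\|_\infty\]
are continuous on $\Delta\times\mathcal U$ and decrease to zero as $\ell\to\infty$. By Dini's theorem the convergence is uniform, which proves c).
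\end{proof}

\begin{proof}[Proof of Lemma \ref{cantor}]
We use the classical construction of a Milyutin map (see \cite{Pe}). For each $j\geq1$, cover $M$ by open balls of radius $2^{-j}$ with centers in a finite set $M_j$. A subordinate partition of unity gives a probability $\chi_j(a)$ on $M_j$, continuous in $a\in M$ and supported within $2^{-j}$ of $a$. Put
\[\chi(a)=\bigotimes_j\chi_j(a),\qquad\tilde\nu=\int\chi(a)\,d\nu(a),\qquad\tilde M=\operatorname{supp}\tilde\nu\subset\prod_jM_j .\]
The space $\tilde M$ is compact and totally disconnected. Since $\chi$ is continuous and $\nu$ has full support, every $\chi(a)$ is carried by $\tilde M$.

Each $(a_j)\in\tilde M$ satisfies $d(a_j,a_{j+1})\leq2^{1-j}$. So $\tau((a_j))=\lim_ja_j$ is well defined. The map $\tau$ is Lipschitz when two sequences which first differ at the place $j$ are at distance $2^{-j}$. Moreover $\tau=a$ almost surely for $\chi(a)$, and hence $\tau_*\tilde\nu=\nu$.

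Let $\tau$ act on each coordinate and put $\tilde A_t=A_t\circ\tau$. For the a priori probability $\tilde\nu$ we have
\[\mathcal L_{\tilde A_t}(u\circ\tau)=(\mathcal L_{A_t}u)\circ\tau .\]
Thus the $\tilde A_i$ define an equilibrium family $(\tilde\mu_i)$ with the same function $P(t)$, and $\tau_*\tilde\mu_i=\mu_i$. By \eqref{dens}, the law of $n$ coordinates under $\tilde\mu_i$ is $(f_{i,n}\circ\tau)\,\tilde\nu^{\otimes n}$. This is also their law under the image of $\mu_i$ by the channel $x\mapsto\bigotimes_{j\in\mathbb Z}\chi(x_j)$. So this channel sends each $\mu_i$ to $\tilde\mu_i$, and it remains to compose it with a channel which sends each $\tilde\mu_i$ to $\mu'_i$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACR} D. Aguiar, L. Cioletti and R. Ruviaro, A variational principle for the specific entropy for symbolic systems with uncountable alphabets, Math. Nachr. 291 (2018).

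\bibitem{BLT} A. Baraviera, A. O. Lopes and Ph. Thieullen, A large deviation principle for the equilibrium states of H\"older potentials: the zero temperature case, Stoch. Dyn. 6 (2006).

\bibitem{Bl} D. Blackwell, Equivalent comparisons of experiments, Ann. Math. Statist. 24 (1953).

\bibitem{BHNOW} F. Brand\~ao, M. Horodecki, N. Ng, J. Oppenheim and S. Wehner, The second laws of quantum thermodynamics, Proc. Natl. Acad. Sci. USA 112 (2015).

\bibitem{CT} T. Cover and J. Thomas, Elements of Information Theory, 2nd ed., Wiley (2006).

\bibitem{FFHT} M. U. Farooq, T. Fritz, E. Haapasalo and M. Tomamichel, Matrix majorization in large samples, IEEE Trans. Inform. Theory 70 (2024).

\bibitem{Ga} D. Gale, The law of supply and demand, Math. Scand. 3 (1955).

\bibitem{GC} G. Gallavotti and E. G. D. Cohen, Dynamical ensembles in nonequilibrium statistical mechanics, Phys. Rev. Lett. 74 (1995).

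\bibitem{JOPS} V. Jak\v si\'c, Y. Ogata, C.-A. Pillet and R. Seiringer, Quantum hypothesis testing and non-equilibrium statistical mechanics, Rev. Math. Phys. 24 (2012).

\bibitem{KO} M. Keane and G. O'Brien, A Bernoulli factory, ACM Trans. Model. Comput. Simul. 4 (1994).

\bibitem{LS} J. Lebowitz and H. Spohn, A Gallavotti-Cohen-type symmetry in the large deviation functional for stochastic dynamics, J. Stat. Phys. 95 (1999).

\bibitem{LM} A. O. Lopes and J. K. Mengue, On information gain, Kullback-Leibler divergence, entropy production and the involution kernel, arXiv (2020).

\bibitem{LMMS} A. O. Lopes, J. K. Mengue, J. Mohr and R. R. Souza, Entropy and variational principle for one-dimensional lattice systems with a general a priori probability: positive and zero temperature, Ergodic Theory Dynam. Systems 35 (2015).

\bibitem{LO} A. O. Lopes and E. R. Oliveira, Thermodynamic formalism for non-invariant probabilities: entropy, divergence, channels, arXiv:2611.13904 (2026).

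\bibitem{Ma} C. Maes, The fluctuation theorem as a Gibbs property, J. Stat. Phys. 95 (1999).

\bibitem{MPST} X. Mu, L. Pomatto, P. Strack and O. Tamuz, From Blackwell dominance in large samples to R\'enyi divergences and back again, Econometrica 89 (2021).

\bibitem{Or} D. Ornstein, Bernoulli shifts with the same entropy are isomorphic, Adv. Math. 4 (1970).

\bibitem{Pe} A. Pe\l czy\'nski, Linear extensions, linear averagings, and their applications to linear topological classification of spaces of continuous functions, Dissertationes Math. 58 (1968).

\bibitem{Se} U. Seifert, Universal bounds on entropy production from fluctuating coarse-grained trajectories, arXiv:2512.07772 (2025).

\bibitem{To} E. Torgersen, Comparison of Statistical Experiments, Cambridge University Press (1991).

\end{thebibliography}

\end{document}
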